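# Polylogarithmic iteration complexity of the discretization algorithm for envelope-constrained filters and convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a convex semi-infinite program in $n$ variables on a compact convex set, with constraint functions that span a finite-dimensional space, as linear and quadratic constraints do. The discretization algorithm studied here adds one nearly most violated constraint per iteration, keeps all earlier ones, and resolves ties in its subproblems by least norm. It is proved that, for fixed $n$, a constraint violation of at most $\varepsilon$ is reached within $O(\log^n(1/\varepsilon))$ iterations. No constraint qualification, differentiability or nondegeneracy is required. The exponent cannot be lowered. For every $N\ge3$, we construct a strictly feasible envelope-constrained filter problem with $N$ Laguerre coefficients, a smooth input and a Lipschitz mask, on which the algorithm with exact search needs at least a constant times $\log^N(1/\varepsilon)$ iterations for all small $\varepsilon$.

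**Keywords** Envelope-constrained filter · Convex semi-infinite programming · Discretization algorithm · Cutting-plane method · Iteration complexity

## 1 Introduction

An envelope-constrained (EC) filter has the least noise gain among all filters whose response to a given input stays inside a prescribed mask (Evans et al. 1977). When the filter is expanded in a finite orthonormal basis (Vo et al. 1995), its design is a convex semi-infinite program. So is the design of the robust EC filter, which maximizes the distance to the mask under a bound on the noise gain (Tseng et al. 2000). Li et al. (2007) solved both problems by an adaptive discretization algorithm. Each iteration solves a relaxation with finitely many constraints and adds the time at which the mask is most violated. They proved that accumulation points are optimal and reported short computing times, but gave no rate of convergence. The question addressed in this paper is how many iterations such an algorithm needs.

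The scheme goes back to Cheney and Goldstein (1959), Kelley (1960) and Blankenship and Falk (1976). See Hettich and Kortanek (1993) for a survey and Schmid et al. (2026) for a recent termination analysis. The bounds known to us that hold without regularity assumptions are polynomial in $1/\varepsilon$. A packing argument gives $O(\varepsilon^{-n})$ iterations, and a strongly convex cost gives bounds of order $1/\varepsilon$ for the cost error (Teo et al. 2010; Oustry and Cerulli 2025). Linear convergence is known under additional conditions, such as strong convexity of the constraint function (Wolfe 1970) or nondegeneracy of the contact points (Flinth et al. 2021). Fast rates are also obtained by changing the subproblem (Vaidya 1996; Seidel and Küfer 2022). In the other direction, an example of Nemirovski shows that Kelley's method may take $c^n\log(1/\varepsilon)$ steps with $c>1$ (Nesterov 2004, Sect. 3.3.2). For fixed dimension, these results leave a gap between $\log(1/\varepsilon)$ and a power of $1/\varepsilon$.

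We show that, for fixed $n\ge3$ and under the conditions stated in the abstract, the worst case is exactly of order $\log^n(1/\varepsilon)$. Thus degeneracy cannot reduce the convergence to a polynomial rate, but linear convergence can fail even for a strictly feasible Laguerre filter problem. The upper bound also gives $O(\log^{m+1}(1/\varepsilon))$ iterations for Kelley's method in $\mathbb R^m$ when ties are resolved by least norm. The constants grow rapidly with the dimension, so the results concern the dependence on the accuracy.

Three ingredients are borrowed. Helly's theorem selects a few decisive constraints, as in Clarkson (1995). Determinant doubling is used as in Awerbuch and Kleinberg (2008). The lower bound uses nested counters in the spirit of Klee and Minty (1972).

The paper is arranged as follows. The problems are formulated in Sect. 2. In Sect. 3, the algorithm is stated and three properties of its iterates are derived. The upper bound and its consequences are proved in Sect. 4, and the lower bound in Sect. 5.

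## 2 Problem formulations

### 2.1 EC filter with orthonormal basis

Let $s$ be the input signal and let $\varphi_0,\dots,\varphi_{N-1}$ be orthonormal in $L^2([0,\infty))$. Put

$$\Theta(t)=\big((\varphi_0*s)(t),\dots,(\varphi_{N-1}*s)(t)\big)^T .$$

The filter with coefficient vector $x\in\mathbb R^N$ has response $\Theta(t)^Tx$ and noise gain $\|x\|^2$. For continuous mask boundaries $\xi^-<\xi^+$, the EC filter problem is

$$(\mathrm P)\qquad \min\ \|x\|^2\quad\text{s.t.}\quad \xi^-(t)\le\Theta(t)^Tx\le\xi^+(t),\quad t\in[0,T].$$

### 2.2 Robust EC filter

For a positive continuous weight $\beta$ and a noise budget $R^2$, the robust problem is

$$(\mathrm Q)\qquad \max\ \sigma\quad\text{s.t.}\quad \xi^-(t)+\beta(t)\sigma\le\Theta(t)^Tx\le\xi^+(t)-\beta(t)\sigma,\quad t\in[0,T],\qquad \|x\|\le R,\quad\sigma\ge0 .$$

### 2.3 Convex semi-infinite programming

Both problems are instances of

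$$(\mathrm{SIP})\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X,\qquad g(x,t)\le0,\quad t\in B,$$

where $B$ is an arbitrary index set. For (P) and (Q), an index consists of a time and a side of the mask. The constraint violation at $x$ is

$$v(x)=\sup_{t\in B}g(x,t).$$

**Assumption 1** The set $X\subset\mathbb R^n$ is compact and convex. The functions $f$ and $g(\cdot,t)$ are continuous and convex on $X$. The functions $g(\cdot,t)$, $t\in B$, span a linear space of finite dimension $r\ge1$, and $|g|\le G$ on $X\times B$.

For linear constraints $r\le n+1$, and for quadratic constraints $r\le(n+1)(n+2)/2$.

## 3 Discretization algorithm

Fix $\kappa\in(0,1]$ and $\varepsilon\in(0,G]$, and put $M=n/\kappa$.

**Discretization algorithm**

*Step 1.* Choose a finite set $E_1\subset B$, possibly empty. Set $k=1$.

*Step 2.* Let $X_k=\{x\in X: g(x,t)\le0,\ t\in E_k\}$. If $X_k$ is empty, stop. Otherwise, let $x_k$ be the point of least Euclidean norm among the minimizers of $f$ on $X_k$.

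*Step 3.* If $v(x_k)\le\varepsilon$, stop. Otherwise, find $t_k\in B$ with
$$v_k:=g(x_k,t_k)\ge\kappa\,v(x_k).$$

*Step 4.* Set $E_{k+1}=E_k\cup\{t_k\}\cup S_k$, where $S_k$ is any finite set of indices $t$ with $g(x_k,t)<-Mv_k$. Increase $k$ by one and go to Step 2.

The basic algorithm has $S_k=\emptyset$. The sets $S_k$ are included so that the opposite side of the mask can be imposed at the same time.

In this section, Assumption 1 holds and all iterations considered are ones that reach Step 4. For such iterations,

$$v_j>\kappa\varepsilon,\qquad g(x_j,t)\le v_j/\kappa\quad(t\in B),\qquad g(x_k,t_j)\le0\quad(k>j).\tag{1}$$

In particular, $t_j\notin E_j$, so the indices $t_j$ are distinct.

**Lemma 3.1** *For each $k\ge2$, there is a set $A_k\subset E_k$ of at most $n$ indices such that every point of $D=\operatorname{conv}\{x_1,\dots,x_{k-1}\}$ violates a constraint indexed by $A_k$.*

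*Proof* Order the pairs $(f(x),\|x\|^2)$ lexicographically. Then $x_j$ is the unique minimizer on $X_j$. For $j<k$, we have $x_k\in X_j$ and $x_k\ne x_j$, so the pair at $x_j$ is strictly smaller than the pair at $x_k$.

The same holds at every convex combination $z$ of $x_1,\dots,x_{k-1}$. Indeed, $f(z)\le f(x_k)$. If equality holds, then every $x_j$ with positive weight has $f(x_j)=f(x_k)$, and hence $\|x_j\|<\|x_k\|$. It follows that $D\cap X_k=\emptyset$.

Apply Helly's theorem to $D$ and the convex sets $\{x\in X:g(x,t)\le0\}$, $t\in E_k$. At most $n+1$ of these sets already have empty intersection. One of them is $D$, because all the others contain $x_k$. The remaining ones define $A_k$. □

For $s\le i$, call iteration $i$ **$s$-flat** if

$$|g(x_j,t_i)|\le Mv_j\qquad\text{for all } s\le j\le i.\tag{2}$$

The upper bound in (2) always holds by (1). The condition therefore says that the constraint $t_i$ was never very slack from iteration $s$ until it was added.

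**Lemma 3.2** *For all $s<k$, there is an $s$-flat iteration $i$ with $s\le i<k$ and $t_i\in A_k$.*

*Proof* Every point of $\operatorname{conv}\{x_s,\dots,x_{k-1}\}$ lies in $X_s$. By Lemma 3.1, it violates a constraint indexed by $A=A_k\setminus E_s$. In particular, $A$ is nonempty. By convexity of $g(\cdot,t)$, every probability vector $(\alpha_s,\dots,\alpha_{k-1})$ satisfies

$$\max_{t\in A}\sum_j\alpha_j\,g(x_j,t)>0 .$$

The minimax theorem for matrix games gives a probability vector $\lambda$ on $A$ with

$$\sum_{t\in A}\lambda_t\,g(x_j,t)>0,\qquad s\le j<k .$$

Let $t^*$ have the largest weight. There are at most $n-1$ other indices in $A$, so (1) yields

$$-(n-1)v_j/\kappa<g(x_j,t^*)\le v_j/\kappa,\qquad s\le j<k.\tag{3}$$

The index $t^*$ was added at some iteration $i$ with $s\le i<k$. Taking $j=i$ in (3) shows that $t^*\notin S_i$. Thus $t^*=t_i$, and (3) implies (2). □

**Lemma 3.3** *For each $s$, the number of $s$-flat iterations is at most*

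$$\Gamma=(4rM+1)^r\Big(1+r\log_2\frac{rG}{\kappa\varepsilon}\Big).$$

*Proof* The closure of $\{g(\cdot,t):t\in B\}$ is a compact subset of an $r$-dimensional space. Choose $g^1,\dots,g^r$ in this closure with determinant of maximal modulus, taken in any fixed basis. By Cramer's rule,

$$g(\cdot,t_i)=\sum_{l=1}^r a_{il}\,g^l,\qquad a_i\in[-1,1]^r .$$

Put $y_j=(g^1(x_j),\dots,g^r(x_j))^T/v_j$. Then $a_i^Ty_j=g(x_j,t_i)/v_j$, and (1) gives

$$a_i^Ty_i=1,\qquad a_i^Ty_j\le0\quad(j>i),\qquad \|y_j\|_\infty\le G/(\kappa\varepsilon).\tag{4}$$

For $j\ge s$, let $D_j$ be the largest modulus of a determinant formed from $r$ vectors chosen among $y_s,\dots,y_j$ and the standard unit vectors. The sequence $D_j$ is nondecreasing, and

$$1\le D_j\le\big(rG/(\kappa\varepsilon)\big)^r .$$

Group the iterations according to the value of $\lfloor\log_2D_j\rfloor$. There are at most $1+r\log_2(rG/(\kappa\varepsilon))$ groups.

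Consider a group with first iteration $j_0$, and let $b_1,\dots,b_r$ attain $D_{j_0}$. For $j$ in this group, Cramer's rule bounds each coordinate of $y_j$ in this basis by $D_j/D_{j_0}<2$ in modulus.

If $i$ is $s$-flat and belongs to the group, then $|a_i^Tb_l|\le M$ for every $l$. This follows from (2) when $b_l$ is one of $y_s,\dots,y_{j_0}$, and from $|a_{il}|\le1\le M$ when it is a unit vector. For $j>i$, (4) gives $a_i^T(y_i-y_j)\ge1$. Hence $y_i$ and $y_j$ differ by at least $1/(rM)$ in some coordinate.

The $s$-flat iterations of the group thus give points of $[-2,2]^r$ that are $1/(rM)$-separated in the maximum norm. There are at most $(4rM+1)^r$ such points. □

## 4 Iteration bound

**Theorem 4.1** *Under Assumption 1, the discretization algorithm executes Step 4 at most $(1+\Gamma)^n$ times. In particular, for fixed $n$, $r$ and $\kappa$, it finds $x_k$ with $v(x_k)\le\varepsilon$, or detects infeasibility, within $O(\log^n(2G/\varepsilon))$ iterations.*

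*Proof* Suppose that iterations $1,\dots,K$ reach Step 4. We partition them into blocks of consecutive iterations.

The only block of level $0$ is $\{1,\dots,K\}$. A block of level $l$ with first element $s$ is divided into blocks of level $l+1$ by cutting it immediately after each $s$-flat iteration that it contains. By Lemma 3.3, this produces at most $1+\Gamma$ blocks. There are therefore at most $(1+\Gamma)^n$ blocks of level $n$. It remains to show that each is a singleton.

Suppose that $k$ belongs to a block of level $n$ and is not its first element. Let $s_l$ be the first element of the block of level $l$ containing $k$. Then

$$s_0\le s_1\le\dots\le s_n<k .$$

For each $l=0,\dots,n$, Lemma 3.2 gives an $s_l$-flat iteration $i_l$ with $s_l\le i_l<k$ and $t_{i_l}\in A_k$.

For $l<n$, the block of level $l$ is cut after $i_l$. Since $i_l<k$, this implies $i_l<s_{l+1}\le i_{l+1}$. Thus $A_k$ contains the $n+1$ distinct indices $t_{i_0},\dots,t_{i_n}$, contrary to Lemma 3.1. □

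**Corollary 4.1** *Suppose also that $v(x^0)<0$ for some $x^0\in X$. Let $f^*$ be the optimal value of (SIP), and run the algorithm with $\varepsilon=0$. Then there are constants $c,C>0$ such that every iterate satisfies*

$$0\le f^*-f(x_k)\le C\exp(-c\,k^{1/n}).$$

*Proof* Put $\gamma=-v(x^0)$. If $v(x_j)\le\varepsilon$, then $(\gamma x_j+\varepsilon x^0)/(\gamma+\varepsilon)$ is feasible. Hence

$$f^*-f(x_j)\le(\varepsilon/\gamma)\,(\max_Xf-\min_Xf).$$

The values $f(x_k)$ are nondecreasing and at most $f^*$, so this bound persists for $k\ge j$. By Theorem 4.1, such a $j$ exists with $j=O(\log^n(2G/\varepsilon))$. □

The algorithm of Li et al. (2007) searches a grid and imposes both sides of the mask at the selected time. These features do not change the exponent.

**Corollary 4.2** *Let $\Theta$, $\xi^\pm$ and $\beta$ be Hölder continuous, and let the problem considered be feasible. Start with both mask inequalities at a nonempty finite set of times. At iteration $k$, find the most violated inequality on a uniform grid of at least $2^k$ points, refining the grid if none is violated, and impose both inequalities at that time. Then a violation of at most $\varepsilon$ is reached within*

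(i) *$O(\log^N(1/\varepsilon))$ iterations for (P);*

(ii) *$O(\log^{N+1}(1/\varepsilon))$ iterations for (Q), provided that ties are resolved by least norm and the optimal margin $\sigma^*$ satisfies $2\beta\sigma^*<\xi^+-\xi^-$ on $[0,T]$.*

*The implied constants depend on the problem and on the run, but not on $\varepsilon$.*

*Proof* For (P), the iterates lie in the ball whose radius is the norm of the optimal filter. For (Q), the initial constraints bound $\sigma$. So Assumption 1 holds with $n=N$ and $n=N+1$, respectively. We write $x_k$ for the whole iterate in both cases, and assume that no iterate is feasible.

By Hölder continuity, $v_k\ge v(x_k)-C2^{-ak}$ for some $a>0$. Also $v_k\le C\|x_k-x_l\|$ for all $l>k$. Since the iterates are bounded, $v_k\to0$. Thus $v(x_k)\to0$, and in case (ii) the computed margins decrease to $\sigma^*$.

The two constraint functions at time $t$ sum to $\xi^-(t)-\xi^+(t)$ in case (i), and to $2\beta(t)\sigma+\xi^-(t)-\xi^+(t)$ in case (ii). From some iteration $k_0$ on, the opposite inequality therefore has value less than $-2nv_k$ at $x_k$.

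From some $k_1=O(\log(1/\varepsilon))$ on, $v(x_k)>\varepsilon$ implies $v_k\ge v(x_k)/2$. Apply Theorem 4.1 with $\kappa=1/2$, starting at iteration $\max(k_0,k_1)$. □

**Remark 1** Li et al. (2007) solve convex quadratically constrained subproblems in a semidefinite form, in which $xx^T$ is replaced by a matrix $Z\succeq xx^T$. Suppose that the cost is a positive definite quadratic. Replacing $Z\ne xx^T$ by $xx^T$ preserves feasibility and lowers the cost, so the lifted solution has $Z=xx^T$. The lifting then leaves the iterates unchanged, and the exponent in Theorem 4.1 is the number of original variables.

**Corollary 4.3** *Let $F$ be convex and Lipschitz on a neighborhood of a compact convex set $C\subset\mathbb R^m$. Kelley's method, using the least-norm minimizer of each cutting-plane model, finds $x\in C$ with $F(x)-\min_CF\le\varepsilon$ within $O(\log^{m+1}(1/\varepsilon))$ iterations.*

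*Proof* Minimize $z$ over pairs $(x,z)$, with $x\in C$ and $z$ in a sufficiently large interval, subject to

$$F(u)+F'(u)^T(x-u)-z\le0,\qquad u\in C.$$

Here $F'(u)$ is the chosen subgradient. Then $v(x,z)=F(x)-z$, and Kelley's method is the discretization algorithm with $\kappa=1$ and $n=m+1$. Every iterate has $z_k\le\min_CF$, so Theorem 4.1 applies. □

**Remark 2** The restrictions in Theorem 4.1 cannot simply be omitted. Take $X=[0,1]^2$ and $f(x)=\|x\|^2$, and write $x=(x',x'')$. For $K\ge2$, put $u_l=l/K$ and

$$g_l(x)=2u_lx'-u_l^2+K^{-2}-x'',\qquad h_l(x)=\tfrac12K^{-2}(u_{l+1}-x'),\qquad 0\le l<K.$$

At $(u_k,u_k^2)$, we have $g_l=K^{-2}-(u_l-u_k)^2$ and $h_l\le K^{-2}/2$. So $g_k$ is the most violated constraint, with violation $K^{-2}$. If $h_k$ is imposed together with $g_k$, the next iterate is $(u_{k+1},u_{k+1}^2)$. Starting from the origin, the violation then equals $K^{-2}$ for $K$ iterations.

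Thus adding an arbitrary second constraint can raise the count from $O(\log^2(1/\varepsilon))$ to order $\varepsilon^{-1/2}$. The convex constraints $\max(g_l,h_l)$ generate the same sequence, so the dependence on $r$ is needed. The constraints $g_l$ alone allow this sequence when $f=0$ and ties are resolved arbitrarily, so a tie-breaking rule is needed as well.

## 5 Lower bound with Laguerre basis

In this section, the **exact algorithm** is the discretization algorithm with $\kappa=1$, $E_1=\emptyset$, $S_k=\emptyset$ and $\varepsilon=0$. We first show that suitable sequences of linear inequalities can be realized as Laguerre filter problems. We then construct a sequence on which the exact algorithm is slow.

### 5.1 Laguerre orthonormal basis

Fix a pole $p>0$ and a horizon $T>0$. The Laguerre function $\varphi_j$ has Laplace transform $\sqrt{2p}\,(z-p)^j/(z+p)^{j+1}$.

**Lemma 5.1** *Let $g_k(x)=c_k-\Theta_k^Tx$ for $k=1,2,\dots,\infty$. Suppose that $\|\Theta_\infty\|=1$ and*

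$$\|\Theta_k-\Theta_\infty\|+|c_k-c_\infty|=O(k^{-a})\qquad\text{for every }a>0.$$

*After an orthogonal change of variables, there are a signal $s\in C_c^\infty(0,\infty)$, a Lipschitz function $\xi^-$, a constant $\xi^+>\xi^-$ and distinct times $\tau_k\in(0,T]$ with the following properties.*

(i) *$\xi^-(\tau_k)-\Theta(\tau_k)^Tx=g_k(x)$ for every $k$.*

(ii) *If $\|x\|\le2$, then all upper mask inequalities hold strictly, and $\xi^-(t)-\Theta(t)^Tx<\max_kg_k(x)$ at every other time $t$.*

*Proof* Write $\partial=d/dt$. If $y\in C_c^\infty(0,\infty)$ and $s=(\partial+p)^Ny$, then

$$\varphi_j*s=\sqrt{2p}\,(\partial-p)^j(\partial+p)^{N-1-j}y .$$

The polynomials $(z-p)^j(z+p)^{N-1-j}$, $0\le j<N$, are linearly independent. Hence $\Theta=W(y,y',\dots,y^{(N-1)})^T$ with $W$ invertible. After an orthogonal change of variables, we may assume that $\Theta_\infty=W(y_\infty,0,\dots,0)^T$ for some real $y_\infty$.

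Put $\tau_k=Tk/(k+1)$ and $\tau_\infty=T$. Start with a function in $C_c^\infty(0,\infty)$ that equals $y_\infty$ on $[T/4,2T]$. Near each finite $\tau_k$, add the polynomial of degree less than $N$ whose derivative vector at $\tau_k$ is $W^{-1}(\Theta_k-\Theta_\infty)$, multiplied by a cutoff equal to one near $\tau_k$. Take the cutoffs to be rescaled copies of one function, with disjoint supports of length proportional to $k^{-2}$.

Every derivative of the $k$th correction tends uniformly to zero as $k\to\infty$. The resulting function $y$ is therefore smooth, and $\Theta(\tau_k)=\Theta_k$ for all $k\le\infty$.

Choose $\Lambda\ge1+2\max\|\Theta'\|$ so large that $|c_k-c_l|\le\Lambda|\tau_k-\tau_l|$ for all $k,l$. This is possible by the decay assumption. Define

$$\xi^-(t)=\max_{k\le\infty}\big(c_k-\Lambda|t-\tau_k|\big).$$

Then (i) holds. If $k$ attains this maximum and $\|x\|\le2$, then

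$$\xi^-(t)-\Theta(t)^Tx\le g_k(x)-|t-\tau_k| .$$

Taking $\xi^+$ large enough gives (ii). □

### 5.2 Nested constraints

Consider affine functions on $\mathbb R^m$ of the form

$$h(z)=\omega\Big(c+\sum_{l<i}d_lz_l-z_i\Big),\qquad 0<\omega\le1,\quad 0\le c\le\tfrac12,\quad d_l\ge0,\quad\sum_{l<i} d_l\le\tfrac12,\tag{5}$$

where $i\in\{1,\dots,m\}$ depends on $h$. Any finite system of inequalities $h\le0$, together with $z\ge0$, has a coordinatewise least solution. It is found one coordinate at a time, and it lies in $[0,1]^m$.

The **least-solution process** for a family of such functions starts with no inequality other than $z\ge0$. It repeatedly adds the function that is most violated at the current least solution.

**Lemma 5.2** *For each $m$, there is $C_m\ge1$ such that, for every integer $L\ge1$, there is a family of $(L+1)^m-1$ functions of the form (5) with the following properties. The least-solution process adds all of them. All weights $\omega$, and all violations of functions at the moment they are added, are at least $2^{-C_mL}$.*

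*Proof* We use induction on $m$, and show in addition that the $(L+1)^m$ iterates are at mutual distance at least $(2L)^{-C_m}$. For $m=0$, there is one point and no function.

Let $u_0,\dots,u_K$ be the iterates in dimension $m-1$, and let $\delta\le1$ be the lower bound on their mutual distances. Put

$$\Delta=\frac{\delta^2}{4m},\qquad\Phi(u)=\frac12+\frac{\|u\|^2}{4m},\qquad T_k(u)=\Phi(u)-\frac{\|u-u_k\|^2}{4m}.$$

Each $T_k$ is affine. Introduce a new coordinate $q$ and the functions

$$h_{k,l}(u,q)=3^{-l}\big(T_k(u)-\Delta+l\Delta/L-q\big),\qquad 0\le k\le K,\quad1\le l\le L .$$

They have the form (5). Multiply the old functions by $3^{-L}\Delta/(2L)$. On the unit cube, their values are now less than $3^{-L}\Delta/L$.

The $u$-part of a least solution is determined by the old functions alone. Suppose that it has just become $u_k$. For $k'\ne k$, we have

$$T_{k'}(u_k)\le\Phi(u_k)-\Delta .$$

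It follows that $q\le\Phi(u_k)-\Delta$, and that $h_{k',l}<h_{k,l}$ whenever $u=u_k$. Since $l3^{-l}$ is strictly decreasing, the most violated function is $h_{k,1}$.

After $h_{k,1},\dots,h_{k,l}$ have been added, $q=\Phi(u_k)-\Delta+l\Delta/L$. At this point,

$$h_{k,l'}=3^{-l'}(l'-l)\Delta/L .$$

If $l<L$, the maximum is attained only at $l'=l+1$, and it exceeds the values of all old functions. If $l=L$, all new functions are satisfied. Then, for $k<K$, the next old function is added and $u$ moves to $u_{k+1}$.

Each old iterate therefore produces $L+1$ new ones, and the new iterates are at mutual distance at least $\Delta/L$. The required bounds follow after increasing $C_m$. □

We next convert this family into a minimum-norm problem in which all constraint normals are nearly parallel.

**Lemma 5.3** *Let $e\in\mathbb R^m$ be a unit vector, let $L\ge1$ and $0<\delta\le1/(32m^3)$, and put $\vartheta=\delta^5\,2^{-C_mL}$. There is a family of $(L+1)^m+m-1$ functions*

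$$h(u)=\omega(c-\nu^Tu),\qquad\vartheta\le\omega\le1,\quad1\le c\le2,\quad \nu^Te=1,\quad\|\nu-e\|\le3\delta,\tag{6}$$

*such that the exact algorithm for minimizing $\|u\|^2$ adds all of them. Each has violation at least $\vartheta$ when added. At every iterate, $\|u\|\le2$ and the Lagrange multipliers sum to at most $5/\vartheta$.*

*Proof* Choose $q_1,\dots,q_m\perp e$ with $q_i^Tq_l=\mathbf 1_{i=l}-1/m$. Then $\sum_i q_i=0$, and the vectors

$$\nu_i=e+\delta q_i,\qquad\nu_i^*=e/m+q_i/\delta$$

form dual bases. Put $\tau=\delta^2/(4m^2)$, and introduce the coordinates $z_i=(\nu_i^Tu-1)/\tau$.

The family consists of the $m$ *base functions* $1-\nu_i^Tu$ and the functions of Lemma 5.2 in the coordinates $z$, multiplied by $\tau\delta^2/(8m)$. For a function (5) with $d=\sum d_l$, the resulting normal and constant in (6) are

$$\nu=\frac{\nu_i-\sum_{l<i} d_l\nu_l}{1-d},\qquad 1+\frac{\tau c}{1-d}.$$

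Its weight is $\omega(1-d)\delta^2/(8m)$. Thus (6) holds.

We claim that the base functions are added first. At $u=0$, each has value one. When a set $S$ of $k$ base functions has been added, where $1\le k<m$, the iterate is

$$u=a\sum_{i\in S}\nu_i,\qquad a=\big(k+\delta^2(1-k/m)\big)^{-1}.$$

Every remaining base function then has value $a\delta^2\ge\delta^2/m$. All these iterates have norm at most one, because $e$ satisfies the base inequalities. So every other function has value at most $\delta^2/(2m)$. This proves the claim.

The base inequalities say that $z\ge0$. For $z\in[0,1]^m$, we have $u=e+\tau\sum_l z_l\nu_l^*$, so $\|u\|\le2$ and

$$\frac{\partial\|u\|^2}{\partial z_i}=2\tau\,u^T\nu_i^*\ge2\tau\Big(\frac1m-\frac{2m\tau}{\delta^2}\Big)>0 .$$

By convexity, the least solution of each later subproblem is also its minimum-norm solution. The algorithm therefore follows the process of Lemma 5.2, with violations at least $\delta^42^{-C_mL}/(32m^3)\ge\vartheta$.

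Finally, write the optimality condition as $2u=\sum_h\lambda_h\omega_h\nu_h$, with the sum over active constraints. Taking the inner product with $3e-u$ gives

$$\vartheta\sum_h\lambda_h\le\sum_h\lambda_h\omega_h(3-c_h)=2u^T(3e-u)\le\tfrac92 .\qquad\square$$

### 5.3 A filter problem with the slowest rate

**Theorem 5.1** *Let $N\ge3$, $p>0$ and $T>0$. There is a strictly feasible problem (P) with the Laguerre basis of order $N$, an input $s\in C_c^\infty(0,\infty)$ and a Lipschitz mask, on which the exact algorithm satisfies*

$$v(x_k)\ge\exp(-Ck^{1/N}),\qquad\|x^*\|^2-\|x_k\|^2\ge\exp(-Ck^{1/N})$$

*for all $k\ge1$. Here $x^*$ is the optimal filter and $C$ is a constant. In particular, for all small $\varepsilon$, at least a constant times $\log^N(1/\varepsilon)$ iterations are needed to reach violation $\varepsilon$.*

*Proof* The run will consist of stages. Stage $j$ takes place on a hyperplane and follows an $(N-1)$-dimensional copy of Lemma 5.3 for about $j^{N-1}$ iterations. It reduces the error only by a constant factor.

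*Step 1: the hyperplanes.* Put $m=N-1$ and $\gamma=1/20$. For $j\ge j_0$, let

$$\alpha_j=(-1/4)^j,\qquad\rho_j=|\alpha_j|,\qquad r_j=\rho_j^{1+2\gamma}.$$

The integer $j_0$ will be large. All $o(\cdot)$ terms below are uniform in the indices as $j_0\to\infty$. Define

$$P_j=\big(1-\tfrac32\alpha_j^2,\ \alpha_j,\ \rho_j^{1+\gamma},\ 0,\dots,0\big)^T,\qquad H_j(x)=P_j^T(P_j-x),$$

and the discs

$$\mathcal D_j=\{x:H_j(x)=0,\ \|x-P_j\|\le2r_j\}.$$

Define $P_\infty$ and $H_\infty$ in the same way, with $\alpha_\infty=\rho_\infty=0$. Note that

$$\|P_j\|^2=1-2\rho_j^2+o(\rho_j^2).\tag{7}$$

Let $l\ne j$ and $\rho=\max(\rho_j,\rho_l)$. We have

$$2H_l(P_j)=\|P_l\|^2-\|P_j\|^2+\|P_l-P_j\|^2 .$$

For $x\in\mathcal D_j$, also $H_l(x)-H_l(P_j)=-(P_l-P_j)^T(x-P_j)=o(\rho^2)$. Hence

$$2H_l(x)=4\alpha_j^2-(\alpha_j+\alpha_l)^2+o(\rho^2),\qquad x\in\mathcal D_j .$$

The main term is at most $-5\rho_l^2/16$ for $l<j$. It equals $55\rho_j^2/16$ for $l=j+1$, and is at most $(4-(63/64)^2)\rho_j^2$ for $l\ge j+2$. Thus, on $\mathcal D_j$,

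$$H_l<0\quad(l<j),\qquad 1.7\rho_j^2<H_{j+1}<2\rho_j^2,\qquad H_l<1.6\rho_j^2\quad(j+2\le l\le\infty).\tag{8}$$

*Step 2: the constraints of a stage.* Let $\phi(\alpha)=|\alpha|^{1+\gamma}$ and

$$\tilde e_j=(0,-\phi'(\alpha_j),1,0,\dots,0)^T .$$

Then $\tilde e_j^TP_j=-\gamma\rho_j^{1+\gamma}$. Let $e_j$ be the normalized orthogonal projection of $\tilde e_j$ onto $P_j^\perp$. Apply Lemma 5.3 in the space $P_j^\perp$, with

$$e=e_j,\qquad\delta=\rho_j^{2\gamma},\qquad L=L_j=\lfloor j/(10C_m)\rfloor .$$

The corresponding parameter satisfies $\vartheta_j\ge\rho_j^{11\gamma}$. For each function $h(u)=\omega(c-\nu^Tu)$ of this family, define

$$W_{j,h}(x)=H_j(x)+\rho_j^\gamma\,\omega\big(c\,r_j-\nu^T(x-P_j)\big).$$

For $u\in P_j^\perp$, we then have

$$W_{j,h}(P_j+r_ju)=\rho_j^\gamma r_j\,h(u).\tag{9}$$

The stages do not interfere with one another, in the sense that

$$W_{l,h}<H_l\quad\text{on }\mathcal D_j,\qquad l\ne j.\tag{10}$$

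To prove this, again put $\rho=\max(\rho_j,\rho_l)$. Since $\min(\rho_j,\rho_l)\le\rho/4$, strict convexity and homogeneity of $\phi$ give an absolute constant $c_0>0$ with

$$\tilde e_l^T(P_j-P_l)=\phi(\alpha_j)-\phi(\alpha_l)-\phi'(\alpha_l)(\alpha_j-\alpha_l)\ge c_0\rho^{1+\gamma}.$$

A normal $\nu$ of stage $l$ differs from $\tilde e_l/\|\tilde e_l\|$ by $O(\rho^{2\gamma})$. Moreover, $\|\tilde e_l\|\le2$, $\|P_j-P_l\|=O(\rho)$, and $r_j,r_l\le\rho^{1+2\gamma}$. For $x\in\mathcal D_j$, it follows that

$$\nu^T(x-P_l)-c\,r_l\ge\tfrac12c_0\rho^{1+\gamma}-O(\rho^{1+2\gamma})>0 .$$

This proves (10).

*Step 3: the run.* Minimize $\|x\|^2$ subject to the nonpositivity of

$$2H_{j_0},\qquad H_j\quad(j_0<j\le\infty),\qquad W_{j,h}\quad(j_0\le j<\infty).\tag{11}$$

At $2P_\infty$, all these functions are at most $-1+o(1)$, so the problem is strictly feasible. At the origin, the first function equals $2+o(1)$ and all the others are at most $1+o(1)$. The algorithm therefore adds $2H_{j_0}$ and moves to $P_{j_0}$.

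Suppose inductively that $H_j\le0$ has just been imposed, and that all other imposed constraints belong to earlier stages. We claim that the next iterates are $P_j+r_ju$, where $u$ runs through the iterates of Lemma 5.3.

Such a point $x$ lies in $\mathcal D_j$, so it satisfies the constraints of earlier stages by (8) and (10). Let $2u=\sum_h\lambda_h\omega_h\nu_h$ be the optimality condition for $u$, and put $\mu_h=r_j\rho_j^{-\gamma}\lambda_h$. Then

$$2x=\Big(2-\sum_h\mu_h\Big)P_j+\sum_h\mu_h\big(P_j+\rho_j^\gamma\omega_h\nu_h\big),\qquad\sum_h\mu_h\le5\rho_j^{1-10\gamma}<2 .$$

Together with (9), this is the optimality condition for $x$ in the current subproblem.

If $u$ is not the last iterate of Lemma 5.3, the largest value in (9) is at least

$$\rho_j^{1+14\gamma}>2\rho_j^2 .$$

By (8) and (10), it exceeds the value of every constraint outside stage $j$. So the algorithm adds a function $W_{j,h}$ for which $h$ is most violated at $u$. This proves the claim.

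At the last iterate of the stage, all $W_{j,h}$ are nonpositive. By (8) and (10), the most violated constraint is then $H_{j+1}$. Stage $j+1$ begins, which completes the induction.

*Step 4: counting and realization.* Stage $j$ has $(L_j+1)^{N-1}+N-1$ iterates. Hence an iterate $x_k$ of stage $j$ satisfies $j\le Ck^{1/N}$.

By (8), $v(x_k)\ge\rho_j^2$. The constraint $H_\infty\le0$ forces $\|x^*\|\ge1$, whereas (7) gives

$$\|x_k\|^2\le\|P_j\|^2+4r_j^2\le1-\rho_j^2 .$$

Since $\rho_j^2=16^{-j}$, both required inequalities follow for the system (11). They also hold at the initial iterate $x_1=0$.

List the functions (11) stage by stage, with $H_\infty$ as the limit element. Apart from the first function, those of stage $j$ have coefficients within $O(\rho_j^\gamma)$ of the coefficients of $H_\infty$, and they occur among the first $O(j^N)$ entries. The coefficients of the $k$th function therefore converge at the rate $O(\exp(-ck^{1/N}))$.

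Lemma 5.1 now realizes (11) as a Laguerre problem (P). All iterates and the strictly feasible point have norm at most two. By Lemma 5.1(ii), the remaining mask inequalities change neither the run nor strict feasibility. This completes the proof. □

The upper mask boundary is inactive throughout this run. The conclusion therefore also holds when both sides of the mask are imposed at every selected time.

## 6 Conclusion

For convex semi-infinite programs satisfying Assumption 1, the discretization algorithm with least-norm tie-breaking reaches violation $\varepsilon$ in $O(\log^n(1/\varepsilon))$ iterations. For strictly feasible Laguerre EC filter problems of any fixed order $N\ge3$, the noise-gain error of the exact algorithm is at most $C\exp(-ck^{1/N})$, and the exponent $1/N$ is attained by a single problem with smooth input and Lipschitz mask. We have not determined the best dependence of the constants on the dimension, and the analysis does not cover variants that discard old constraints.
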